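# Dynamic Programming or Exhaustive Search: A Dichotomy for Optimal Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

With $m$ features, dynamic programming finds an optimal decision tree of depth $d$ in about $m^d$ steps, whereas there are about $m^{2^d}$ such trees. Known separability conditions tell when a given recursion is correct. They do not tell which objectives have an efficient recursion, or whether other algorithms succeed when none exists. We answer both questions for all objectives that are sums of terms involving a bounded number of predictions. The answer depends on one parameter, the *interaction rank*. If this rank is polylogarithmic, a separable formulation with quasi-polynomial Pareto fronts can be derived automatically, and the exponent of $m$ is at most $d$. Otherwise, under the non-uniform Exponential Time Hypothesis, every algorithm has exponent $\Omega(2^d)$. The proof rests on an unconditional structure theorem: a bounded-degree integer polynomial is either a function of a few additive statistics or encodes a large instance of set disjointness. Applications include individual fairness and the concordance index.

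## 1 Introduction

Small decision trees are used where a model must be open to inspection. In such settings, accuracy is rarely the only concern. Similar people should be treated alike, patients should be ranked in the right order, and small changes to an input should not change the prediction. Each of these requirements couples the predictions made for different instances.

The most scalable exact methods use dynamic programming (DP), which optimizes the two children of a node separately. Van der Linden, de Weerdt, and Demirović [26] asked how far this approach extends. Their framework, STreeD, handles every task that has Markovian costs and transitions, an order-preserving combining operator, and anti-monotonic constraints. Individual fairness is among the cases they leave open.

These conditions concern the formulation of an objective. Every function of the predictions has a formulation that satisfies them: take the vector of predictions as the solution value and declare all values incomparable. The recursion then enumerates all trees. What remains to be determined is for which objectives this enumeration can be avoided, by DP or by any other method.

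We determine this for all objectives of bounded arity. Either DP applies, or enumeration is optimal up to a constant factor in the exponent. The lower bound assumes nothing about the class of objectives beyond its rank, and the reduction chooses only the features and the per-instance costs.

In summary, the contributions are 1) a polynomial-time procedure that turns an objective into a separable task whose Pareto fronts are bounded in terms of the interaction rank; 2) a proof that large interaction rank always yields a disjointness gadget, with polynomial bounds; and 3) the resulting dichotomy between exponent at most $d$ and exponent $\Theta(2^d)$.

Sections 2 and 3 cover related work and preliminaries. Section 4 states the results and applies them to examples. All proofs are in Appendix A.

## 2 Related Work

**Objectives and constraints.** Nijssen and Fromont [20] use DP for additive objectives with anti-monotonic constraints, and later solvers improve its scalability [9, 17]. Pareto fronts extend DP to nonlinear metrics [10] and group fairness [25]. STreeD [26] unifies these methods and has since been applied to survival analysis [13] and recourse [6]. Nanfack et al. [19] survey constraints on decision trees, including those on pairs of instances.

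**Complexity of decision tree learning.** Finding optimal trees is NP-hard [14], and parameterized and superpolynomial lower bounds are known for fitting labeled data [16, 22]. Fitting labeled data is an additive task, so the $m^d$ recursion applies to it. Those results therefore cannot separate objectives that admit DP from objectives that do not.

**Polynomial optimization.** Quadratic binary optimization with a matrix of constant rank has a pseudo-polynomial algorithm [4], and Del Pia [7] gives tractable low-rank classes of higher degree. In the other direction, classes of interaction graphs or hypergraphs of unbounded treewidth are hard [5, 8, 18]. These hardness proofs choose the interaction on each edge. Here the interactions are given, and the graph does not determine the complexity: a complete graph with equal weights is easy, while a perfect matching is hard.

**Summary.** Earlier work gives efficient formulations for particular objectives and conditions under which a formulation is correct. To our knowledge, no previous result shows, for a general class of objectives, that the absence of a compact formulation rules out other efficient algorithms.

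## 3 Preliminaries

**Notation and problem definition.** Fix integers $r,K\ge2$. Unless stated otherwise, constants depend only on $r$ and $K$. The instances are $[N]=\{1,\dots,N\}$ and the labels are $\mathcal K=\{0,\dots,K-1\}$. A feature is a map $[N]\to\{0,1\}$. A decision tree $\tau$ has features at its branching nodes and labels at its leaves, and it induces a labeling $h_\tau\in\mathcal K^N$.

An *objective* is a function $F:\mathcal K^N\to\mathbb Z$ that is a sum of integer-valued terms, each depending on at most $r$ coordinates. We call $r$ the *arity*. A *pattern* is a set of pairs $(i,k)$ with $k\neq0$ and distinct instances $i$. Every objective has a unique expansion
$$F(h)=\sum_{|S|\le r}F[S]\prod_{(i,k)\in S}\mathbb 1(h_i=k)\tag{1}$$
over patterns $S$, with integer coefficients. Objectives are given in this form. The *bit length* of $F$ is
$$B=B(F)=\Big\lceil\log_2\Big(2+N+\sum_S|F[S]|\Big)\Big\rceil .$$
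Thus $B\ge2$, $N\le2^B$, and $|F|\le 2^B$. For polynomially bounded coefficients, $B=O(\log N)$.

The problem $\mathrm{Tree}(F,d)$ takes $m$ features and integer costs $c_i(k)$ with $|c_i(k)|\le2^{4B}$. It asks for the minimum of
$$F(h_\tau)+\sum_{i}c_i\big((h_\tau)_i\big)$$
over trees $\tau$ of depth at most $d$. With $F=0$, this is classification with instance-dependent misclassification costs. For fixed $d$, enumeration solves it in time $O(m^{2^d-1})\cdot2^{O(B)}$.

**Dynamic programming.** A task in the sense of [26] gives a value to each leaf, combines values with an operator $\oplus$, and discards values that are dominated under a relation $\succ$. The values that remain form the Pareto front. The operator *preserves order* if $v\succ v'$ implies $v\oplus w\succ v'\oplus w$.

**Complexity assumption.** We use the following non-uniform form of the Exponential Time Hypothesis (ETH) [15]:

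> There is a $\delta>0$ such that, for all sufficiently large $\nu$, every Boolean circuit that decides satisfiability of 3-CNF formulas with $\nu$ clauses has size at least $2^{\delta\nu}$.

This form lets us treat classes of objectives that are not computable or that skip most values of $N$. It is used only for the lower bounds in Theorem 4.6 and Corollary 4.7.

## 4 Classification of objectives

We first define the interaction rank and show what it implies about an objective. We then give the DP formulation, the dichotomy, and examples.

### 4.1 Interaction rank

**Definition 4.1 (Interaction rank).** Let $2\le e\le r$. A *cut matrix of degree $e$* has rows indexed by some pairs $a=(i,k)$ with $k\ne0$, and columns indexed by some patterns $S$ of size $e-1$. No instance may occur in both a row and a column. The entry at $(a,S)$ is $F[S\cup\{a\}]$. Let $\rho_e(F)$ be the largest real rank of such a matrix. The *interaction rank* is $\rho(F)=\max_e\rho_e(F)$.

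A class $\mathcal C$ of objectives is *tame* if there is a constant $c$ such that $\rho(F)\le B(F)^c$ for all $F\in\mathcal C$.

Additive objectives have rank zero. For a pairwise objective with two labels, $\rho$ is the largest rank of an off-diagonal block of the coefficient matrix.

### 4.2 Separability and its obstruction

An objective has a compact formulation when each subtree can be summarized by a few sums.

**Definition 4.2 (Sufficient statistic).** A *statistic of size $q$* is a map $\sigma(h)=\sum_i\sigma_i(h_i)$, where the $\sigma_i(k)$ are integer vectors with at most $q$ coordinates, each of absolute value at most $2^{qB}$. It is *sufficient* for $F$ if $F(h)$ is a function of $\sigma(h)$.

The opposite situation is that $F$ can compare two long bit strings position by position.

**Definition 4.3 (Disjointness gadget).** A *gadget of length $n$* for $F$ consists of disjoint nonempty sets of instances $X_1,\dots,X_n,Y_1,\dots,Y_n$, nonzero labels $\kappa,\kappa'$, and labelings $h(x,y)$ for $x,y\in\{0,1\}^n$, such that:

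1. each instance in $X_j$ has label $\kappa x_j$ or has label $\kappa(1-x_j)$;
2. each instance in $Y_j$ has label $\kappa' y_j$ or has label $\kappa'(1-y_j)$;
3. all other labels are constant;
4. for $f(x,y)=F(h(x,y))$, there are integers $\theta,\alpha_j,\alpha'_j$ with $|\alpha_j|,|\alpha'_j|\le2^{B+1}$ and
$$f(x,y)+\sum_j(\alpha_jx_j+\alpha'_jy_j)\le\theta\quad\Longleftrightarrow\quad x_jy_j=0\text{ for all }j.\tag{2}$$

One of these two situations always occurs.

**Theorem 4.4.** *There is a constant $C$ such that the following hold for every objective $F$ and every $n\geq1$.*

*(a) $F$ has a sufficient statistic of size at most $(\rho(F)+2)^C$, computable in time polynomial in $N$ and $B$.*

*(b) If $\rho(F)\ge(nB)^C$, then $F$ has a gadget of length $n$.*

The two situations also exclude each other. Suppose that $F$ has a gadget of length $n$ and a sufficient statistic $\sigma$ of size $q$. Let $x\ne x'$ have weight $\lfloor n/2\rfloor$. If $\sigma(h(x,0))=\sigma(h(x',0))$, then the left sides of (2) for $x$ and $x'$ differ by an amount independent of $y$. But two suitable unit vectors $y$ give this amount opposite signs. Hence $\sigma$ takes at least $\binom n{\lfloor n/2\rfloor}$ values, and $n=O(q^2B)$. The interaction rank, the smallest sufficient statistic, and the longest gadget are therefore polynomially related, up to powers of $B$.

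### 4.3 Dynamic programming formulation

Let $\sigma$ be the statistic from Theorem 4.4(a). A leaf that assigns label $k$ to a set $I$ of instances receives the value
$$g(I,k)=\sum_{i\in I}\big(\sigma_i(k),\,c_i(k)\big).$$
The operator $\oplus$ is addition. One value dominates another if it has the same statistic and a smaller cost. This operator preserves order, so the task is separable in the sense of [26].

Let $\operatorname{opt}$ remove dominated values, and let $I_f$ and $I_{\bar f}$ be the two parts into which feature $f$ splits $I$. With $\oplus$ applied to all pairs from two sets, the STreeD recursion becomes
$$\begin{aligned}T(I,0)&=\operatorname{opt}\{g(I,k):k\in\mathcal K\},\\ T(I,d)&=\operatorname{opt}\Big(T(I,0)\cup\bigcup_f\big(T(I_f,d-1)\oplus T(I_{\bar f},d-1)\big)\Big).\end{aligned}\tag{3}$$

**Proposition 4.5.** *Recursion (3) solves $\mathrm{Tree}(F,d)$ in time $(2m)^d\cdot2^{(\rho(F)+2)^{O(1)}B}$.*

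### 4.4 The dichotomy

We can now state the main result.

**Theorem 4.6.** *Let $\mathcal C$ be any class of objectives of arity at most $r$ with $K$ labels.*

*(a) If $\mathcal C$ is tame, then DP solves $\mathrm{Tree}(F,d)$ for all $F\in\mathcal C$ and all $d$ in time $(2m)^d\cdot2^{B^{c}}$, where $c$ depends only on $\mathcal C$.*

*(b) Assume non-uniform ETH. There are $\varepsilon>0$ and $d_0$, depending only on $\delta$ and $K$, with the following property. If $\mathcal C$ is not tame, then for no fixed $d\ge d_0$ and no constant $c$ can $\mathrm{Tree}(F,d)$ be solved for all $F\in\mathcal C$ by circuits of size*
$$O\big(m^{\varepsilon2^d}\cdot2^{B^c}\big).$$
*This holds even if the circuit may depend arbitrarily on $F$ and $m$.*

Circuits simulate algorithms with polynomial overhead, so part (b) applies to running times after reducing $\varepsilon$. For polynomially bounded coefficients, $2^{B^c}$ is quasi-polynomial in $N$. Up to such factors, the exponent of $m$ is either at most $d$ or $\Theta(2^d)$.

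The same dichotomy holds for minimizing cost subject to $F\le t$, with $t$ part of the input, and for computing the Pareto front of cost and $F$. The root front of (3) solves both problems. Conversely, each of them solves $\mathrm{Tree}(F,d)$, in the first case by trying all $O(2^B)$ thresholds. Any fixed number of tame objectives and constraints can be handled together by concatenating their statistics.

In applications, a class usually arises from one loss function applied to all datasets. Let $Z$ be any set of records, such as outcomes or sensitive attributes. A *loss* is a bounded function $\ell:(Z\times\mathcal K)^r\to\mathbb Z$. A dataset $z\in Z^N$ gives the objective
$$F_z(h)=\sum_{i_1,\dots,i_r\in[N]}\ell\big((z_{i_1},h_{i_1}),\dots,(z_{i_r},h_{i_r})\big).$$
For these classes, the quasi-polynomial factor in the upper bound disappears.

**Corollary 4.7.** *Fix a loss $\ell$. If $\sup_z\rho(F_z)<\infty$, then DP solves $\mathrm{Tree}(F_z,d)$ in time $(2m)^d\operatorname{poly}(N)$. Otherwise, the class $\{F_z\}$ is not tame, and Theorem 4.6(b) applies to it.*

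### 4.5 Examples

We call a class *hard* if Theorem 4.6(b) applies to it.

**Nonlinear metrics and group fairness.** F1-score and demographic parity are functions of a fixed number of counts. Each count has rank zero, so we recover the polynomial Pareto fronts of [10, 25, 26].

**Individual fairness.** With two labels, let $F=\sum_{i<j}w_{ij}\mathbb 1(h_i\ne h_j)$, where $w_{ij}$ measures the similarity of two individuals. Soft must-link and cannot-link constraints have the same form. The quadratic coefficients are $-2w_{ij}$, so tractability is decided by the ranks of the off-diagonal blocks of $w$.

If individuals fall into $t$ strata and $w_{ij}$ depends only on their strata, then $\rho\le t$ and DP applies. Now suppose that records are real numbers, with $w_{ij}=1$ when their distance is at most one and $w_{ij}=0$ otherwise. Well-separated pairs of records give an identity block, so this class is hard.

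**Ranking.** Interpret the labels as ordered scores, and number the instances by their distinct real outcomes. The concordance index, with ties counted as one half, is an affine function of
$$F(h)=\sum_{i<j}\operatorname{sign}(h_i-h_j).$$
For $K=2$, this objective is additive. For $K\ge3$, the coefficient of $\{(i,2),(j,1)\}$ is $1$ if $i<j$ and $-1$ if $i>j$. Taking rows $i=2a-1$ and columns $j=2b$ gives a square matrix with entry $1$ for $a\le b$ and $-1$ otherwise. It is nonsingular, so $\rho\ge\lfloor N/2\rfloor$.

Concordance is thus easy with two score levels and hard with three. Spearman's correlation admits DP for every fixed $K$, because it is determined by the number of instances and the sum of their outcome ranks at each level.

**Robustness.** Suppose that each example comes in two versions with arbitrary feature vectors, and counts as an error if either version is misclassified. With true label $0$, its loss is $h_i+h_{i'}-h_ih_{i'}$. The rank is $N/2$, so the class is hard.

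### 4.6 Comparison to previous theory and methods

**Dynamic programming.** Recursion (3) is an instance of STreeD, and tabulating additive statistics is standard (see, e.g., [4]). The new statement is that, for bounded arity, this device is complete: it covers every class that any algorithm can solve with exponent $o(2^d)$.

**Proof techniques.** Theorem 4.4(a) is close to Karam's comparison of the disjoint and essential ranks of a tensor [23]. We give a direct proof that also controls bit lengths. Lemma A.2 is a higher-order relative of an inequality of Briët et al. [3] on the ranks of tensor slices. Lemma A.3 is the standard spanning property of dissociated sets [24].

The main work lies in Lemmas A.4 and A.5. The former eliminates terms degree by degree, in the spirit of Brauer [2] and Birch [1], but it must use Boolean substitutions and preserve a chosen interaction. The latter uses influences, random restrictions, and anti-concentration, as in work on polynomial threshold functions [12]. The final reduction uses the split-and-list encoding of satisfiability [27].

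## 5 Conclusion

For objectives of bounded arity, the interaction rank determines whether optimal decision trees can be found substantially faster than by enumeration. When they can, DP suffices, and its formulation can be computed from the objective. The lower bounds concern exact optimization with worst-case features and costs. They leave room for approximation and for algorithms that exploit a relation between the features and the objective.

Some restriction on the arity is necessary for this characterization. For binary labels, consider $F=\min\{0,\min_j(1-h_{2j-1}-h_{2j})\}$. It can be minimized by $N/2+1$ additive DP runs, although every sufficient statistic takes at least $2^{N/2}$ values. A classification for unbounded arity remains open, as does the best exponent $C$ in Theorem 4.4.

## A Proofs

We first prove the two parts of Theorem 4.4. We then analyze the recursion, prove the lower bound, and treat loss functions.

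### A.1 Proof of Theorem 4.4(a) about sufficient statistics

Let $F_e$ be the part of (1) with $|S|=e$. It suffices to apply the following lemma to $F_1,\dots,F_r$ and concatenate the results.

**Lemma A.1.** *Let $P$ be an objective whose patterns all have size $e$, where $1\le e\le r$, and whose coefficients are at most $2^B$ in absolute value. If $e\ge2$, assume $\rho_e(P)\le k$. Then a sufficient statistic for $P$ of size $(k+2)^{O(1)}$ can be computed in polynomial time.*

*Proof.* We use induction on $e$. If $e=1$, then $P$ is itself a statistic.

Let $e\ge2$. Choose nonsingular square cut matrices $M_1,\dots,M_e$ of degree $e$ in turn, allowing empty matrices. The matrix $M_j$ must avoid the instances used by $M_1,\dots,M_{j-1}$. Subject to this, we extend it by one row and one column for as long as possible. Let $R_j$ and $C_j$ be its rows and columns. Let $W$ be the set of all instances used, so that $|W|\le e^2k$.

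For a pair $a$ whose instance is outside $W$, define
$$\lambda_j(a)=\big(P[S\cup\{a\}]\big)_{S\in C_j}\,M_j^{-1}\in\mathbb Q^{R_j}.$$
Let $S$ be a pattern of size $e-1$ that avoids the instance of $a$ and the instances of $M_1,\dots,M_j$. Adding row $a$ and column $S$ to $M_j$ gives a cut matrix, which is singular by maximality. Its Schur complement vanishes, so
$$P[S\cup\{a\}]=\sum_{p\in R_j}\lambda_j(a)_p\,P[S\cup\{p\}].$$
For a pattern $\{a_1,\dots,a_e\}$ outside $W$, apply this identity to $a_j$ in the order $j=e,e-1,\dots,1$. This gives
$$P[\{a_1,\dots,a_e\}]=\sum_{p\in R_1\times\dots\times R_e}P[\{p_1,\dots,p_e\}]\prod_{j=1}^e\lambda_j(a_j)_{p_j}.$$

Put $\lambda_j(i,0)=0$. The part of $P$ that avoids $W$ is then a linear combination of the sums
$$\sum_{i_1,\dots,i_e\notin W\text{ distinct}}\ \prod_{j=1}^e\lambda_j(i_j,h_{i_j})_{p_j}.$$
By inclusion–exclusion over the equalities among $i_1,\dots,i_e$, each of these is a polynomial in the additive quantities
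$$\sum_{i\notin W}\prod_{j\in J}\lambda_j(i,h_i)_{p_j},\qquad\emptyset\ne J\subseteq[e].$$
There are at most $(2k)^e$ such quantities. By Cramer's rule, multiplying each $\lambda_j$ by $\det M_j$ turns their summands into integers with $O(k^2B)$ bits.

It remains to treat patterns that meet $W$. Add the indicators of the labels of all instances in $W$ to the statistic. For each nonempty pattern $S$ on $W$ with $|S|<e$, define an objective on the instances outside $W$ by $P_S[S']=P[S\cup S']$. Adding $S$ to each column turns a cut matrix of $P_S$ into one of $P$, so the induction hypothesis applies to $P_S$. There are $(k+2)^{O(1)}$ choices of $S$, and concatenating all the statistics proves the lemma. ∎

### A.2 Proof of Theorem 4.4(b) about disjointness gadgets

The proof has three stages. Lemma A.2 extracts a bilinear interaction of large rank. Lemma A.4 cancels unwanted terms exactly while retaining that interaction. Lemma A.5 makes the remaining unwanted terms too small to matter.

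Functions of Boolean variables are identified with multilinear polynomials. A *substitution* replaces each variable by a constant, a new variable, or the complement of a new variable. It preserves integrality and increases neither the degree nor the maximum absolute value. A function of degree at most $r$ that is bounded by $2^b$ has coefficients bounded by $2^{r+b}$. Coefficient lengths therefore stay bounded under repeated substitutions.

**Lemma A.2.** *Let $\varphi:\mathbb R^{Y_1}\times\dots\times\mathbb R^{Y_j}\to\mathbb R^X$ be multilinear, and suppose that its values span a space of dimension $k$. Then all arguments but one can be fixed to $0/1$ vectors so that the resulting linear map has rank at least $(k^{1/j}-1)/(j2^j)$.*

*Proof.* Let $D$ be the maximum rank of the Jacobian of $\varphi$, attained at a point $p$. Choose $D$ coordinates whose Jacobian columns at $p$ are independent. Let $V$ be the affine space through $p$ in which only these coordinates vary.

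By the constant rank theorem, $\varphi(V)$ contains the image of a neighborhood of $p$. A linear functional that vanishes on $\varphi(V)$ therefore vanishes on all values of the polynomial map $\varphi$. On $V$, this map has degree at most $j$ in $D$ variables. Hence $k\le(D+1)^j$.

The Jacobian consists of $j$ blocks, one for each argument. Thus, fixing all arguments but one as in $p$ gives a linear map of rank at least $D/j$.

We round the fixed arguments one at a time. Suppose that a matrix $M(z)$ depends linearly on $z$ and has rank $s$ at some point. It then has an $s\times s$ minor that is a nonzero polynomial of degree $s$. The multiplicity Schwartz–Zippel lemma [11] states that a nonzero polynomial of degree $s$ vanishes to average order at most $s/2$ on the Boolean cube. The order of vanishing of a determinant is at least the corank of its matrix. So $M(z)$ has rank at least $s/2$ at some $0/1$ vector, and each rounding loses at most a factor two. ∎

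**Lemma A.3.** *Let $b\ge1$, and let $(v_i)_{i\in I}$ be at most $2^b$ vectors in $\mathbb Z^t$ with entries bounded by $2^b$. There is a set $D\subseteq I$ with $|D|\le4tb$ such that every $v_i$ is a combination of $(v_j)_{j\in D}$ with coefficients in $\{-1,0,1\}$.*

*Proof.* Take a maximal $D$ whose subset sums are distinct. Then $2^{|D|}\le(2^{2b+1}+1)^t\le 2^{4tb}$. For $i\notin D$, two different subsets of $D\cup\{i\}$ have the same sum, and exactly one of them contains $i$. ∎

For variables arranged in pairs $(x_j,y_j)$, call a monomial *covered* if it is divisible by some $x_jy_j$, and *free* otherwise.

**Lemma A.4.** *Let $f_1,\dots,f_t,Q:\{0,1\}^X\times\{0,1\}^Y\to\mathbb Z$ be bounded by $2^b$, where $t\geq1$, $b\ge2$, and $|X|+|Y|\le2^b$. Suppose that each $f_i$ has degree at most $r$ and that $Q$ has degree at most two. Let $A$ be the $X\times Y$ matrix of quadratic coefficients of $Q$.*

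*If $\operatorname{rank}A\ge(tbn)^{C'}$ for a sufficiently large constant $C'$, then there is a substitution, using $x_1,\dots,x_n$ on $X$ and $y_1,\dots,y_n$ on $Y$, after which*

1. *every nonconstant monomial of every $f_i$ is covered; and*
2. *the coefficient of $x_jy_{j'}$ in $Q$ is nonzero exactly when $j=j'$.*

*Proof.* We describe substitutions by $\{-1,0,1\}$-vectors $u_a,v_a$ with pairwise disjoint supports. An old variable becomes $x_a$ where $u_a$ is $1$, and $1-x_a$ where $u_a$ is $-1$. The same rule applies to $v_a$ and $y_a$. All other variables become $0$. Write $\mathbf e_p$ for a unit vector.

*Diagonalizing $Q$.* We first obtain property 2 with $n'$ pairs, provided that $\operatorname{rank}A$ exceeds a sufficiently large multiple of $n'^2b$. Suppose that $u_j\in\mathbb Z^X$ and $v_j\in\mathbb Z^Y$ have been chosen for $j<a$.

Apply Lemma A.3 to the vectors $((Av_j)_p)_{j<a}$, for unused $p\in X$. This gives a set $D_X$ of size $O(n'b)$. For every other unused $p$, it also gives a vector $u(p)$, equal to $\mathbf e_p$ plus a $\{-1,0,1\}$-vector on $D_X$, with $u(p)^{\top}Av_j=0$ for all $j<a$. Symmetrically, obtain $D_Y$ and vectors $v(p')$ with $u_j^\top Av(p')=0$.

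The matrix $(u(p)^\top Av(p'))_{p,p'}$ differs from the corresponding submatrix of $A$ by a matrix of rank at most $|D_X|+|D_Y|$. That submatrix omits only $O(n'^2b)$ rows and columns of $A$. Hence some entry $u(p)^\top Av(p')$ is nonzero. Set $u_a=u(p)$ and $v_a=v(p')$, and mark $p,p',D_X,D_Y$ as used.

After substitution, the coefficient of $x_ay_{a'}$ in $Q$ is $u_a^\top Av_{a'}$, so property 2 holds.

*Removing one degree.* Suppose that we have $n'$ pairs satisfying property 2, and that no $f_i$ has a free monomial of degree greater than $e\ge1$. We construct $n''$ pairs satisfying property 2 such that no $f_i$ has a free monomial of degree $e$ or more. The construction needs only that $n'$ exceed a sufficiently large multiple of $tb(2n'')^r$.

Let $T_i$ be the following symmetric $e$-linear form on $\mathbb R^{2n'}$. On the unit vectors of $e$ distinct variables that form a free monomial, its value is the coefficient of that monomial in $f_i$. On other tuples of unit vectors, it is zero.

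We choose $(u_a,v_a)$ for $a=1,\dots,n''$ in turn. To each variable $p$ of an unused pair, assign the vector of all values
$$T_i(\mathbf e_p,w_2,\dots,w_e),\qquad i\in[t],\quad w_2,\dots,w_e\in\{u_j,v_j:j<a\}.\tag{4}$$
It has at most $t(2n'')^{r-1}$ entries, each with $O(b)$ bits.

Apply Lemma A.3 to the $x$-variables of the unused pairs, obtaining a set $D_x$ of pairs. Apply it again to the $y$-variables of the unused pairs outside $D_x$, obtaining $D_y$. Choose one further unused pair $j$, called a *leader*. We can now take $u_a$ to be $\mathbf e_{x_j}$ plus a signed vector on the $x$-variables of $D_x$, and $v_a$ to be $\mathbf e_{y_j}$ plus a signed vector on the $y$-variables of $D_y$, so that all values (4) vanish with $u_a$ or $v_a$ in place of $\mathbf e_p$. Mark $j,D_x,D_y$ as used. Each step uses $O(tb(2n'')^{r-1})$ pairs, so enough pairs are available.

Now substitute. A leader becomes a new pair $(x_a,y_a)$. In every other old pair, at least one variable becomes $0$. This preserves property 2. It also shows that a covered monomial either vanishes or yields only covered monomials.

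New free monomials therefore come from old free monomials and have degree at most $e$. The coefficient of a new free monomial of degree $e$ is $T_i(w_1,\dots,w_e)$, where $w_1,\dots,w_e$ are the vectors of its variables. These vectors belong to distinct new pairs. One of them was thus chosen after all the others, and the coefficient is zero by construction.

Apply this step for $e=r,r-1,\dots,1$. There are only $r$ steps, so the required initial rank is polynomial in $tbn$. ∎

A polynomial with property 1 is constant on disjoint inputs. On intersecting inputs, however, it may lie above or below that constant. The next lemma removes this difficulty.

We use two standard facts about finite product probability spaces in which every outcome of every coordinate has probability at least $1/4$ [21, Chapters 8 and 10]. Let $\|\cdot\|$ be the $L^2$ norm, and let $L_jg=g-\mathbb E_jg$, where $\mathbb E_j$ averages over coordinate $j$. If $g$ is a sum of functions of at most $r$ coordinates each, then
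$$\sum_j\|L_jg\|^2\le r\|g\|^2,\tag{5}$$
$$\Pr\big[\,|g|\ge\|g\|/2\,\big]\ge\beta,\tag{6}$$
where $\beta>0$ depends only on $r$. Inequality (6) follows from hypercontractivity, $\|g\|_4\le2^{O(r)}\|g\|$, and the Paley–Zygmund inequality. In particular, a nonzero integer-valued $g$ of this kind has $\|g\|\ge\sqrt\beta$.

**Lemma A.5.** *Let $f$ be an integer-valued polynomial of degree at most $r$ in $n_0$ pairs of Boolean variables, with $|f|\le2^b$ and $b\ge2$. Suppose that all its nonconstant monomials are covered and that every $x_jy_j$ has a nonzero coefficient.*

*If $n_0\ge(nb)^{C''}$ for a sufficiently large constant $C''$, then one can fix all but $n$ pairs, and complement some remaining $y_j$, so that (2) holds with integers $\theta,\alpha_j,\alpha'_j$ satisfying $|\alpha_j|,|\alpha'_j|\le2^{b+1}$.*

*Proof.* For sufficiently large integer constants $C_1,C_2$, put
$$\zeta=\frac{1}{5(2n)^r},\quad \ell=\frac{C_1bn}{\zeta^2},\quad n_1=C_2b\ell,\quad R=(4n_1)^r,\quad\eta=\frac1{100R^2}.$$
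We may assume $n_0>r^2n_1^{r+1}/\eta^2$, since this bound is polynomial in $nb$.

Treat each pair as one coordinate with values in $\Omega=\{00,01,10,11\}$. Let $\Omega_0=\Omega\setminus\{11\}$. Let $\pi:\Omega\to\Omega_0$ send $11$ to $00$ and fix the other values. Give $\Omega_0$ the image of the uniform measure under $\pi$.

Every function on $\Omega$ is a function of $\pi$ plus a multiple of $xy$. Expanding in each coordinate gives
$$f(w)=\sum_{|T|\le r}g_T(\pi w)\prod_{j\in T}x_jy_j,\tag{7}$$
where $g_T$ does not depend on the coordinates in $T$ and is a sum of functions of at most $r$ coordinates. By Möbius inversion,
$$g_T(s)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}f(11\text{ on }T',\ 00\text{ on }T\setminus T',\ s\text{ elsewhere}).\tag{8}$$
The hypotheses imply that $g_\emptyset$ is constant and that every $g_{\{j\}}$ is nonzero. Thus $\|g_{\{j\}}\|\ge\sqrt\beta$, while $\|g_T\|\le2^{r+b}$ for all $T$.

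*Step 1: small mutual influence.* There is a set $J_1$ of $n_1$ pairs such that
$$\|L_jg_T\|\le\eta\|g_T\|\quad\text{for all }\emptyset\ne T\subseteq J_1\text{ with }|T|\le r\text{ and all }j\in J_1\setminus T.\tag{9}$$
Indeed, by (5), at most $r/\eta^2$ indices $j$ violate the inequality for any given $T$. A uniformly random $J_1$ contains $T\cup\{j\}$ with probability at most $(n_1/n_0)^{|T|+1}$. The expected number of violations is therefore at most $r^2n_1^{r+1}/(\eta^2n_0)<1$.

*Step 2: a common scale.* Start with $J=J_1$. Let $M$ be the largest $\|g_T\|$ over nonempty $T\subseteq J$. Call $j$ *heavy* if it lies in some $T\subseteq J$ with $\|g_T\|\ge M/2$. If there are fewer than $\ell$ heavy indices, delete them from $J$ and repeat.

Each round at least halves $M$, and $\sqrt\beta\le M\le2^{r+b}$ while $J$ is nonempty. There are thus $O(b)$ rounds. By the choice of $n_1$, the process ends with a set $J$ that has at least $\ell$ heavy indices.

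*Step 3: heavy pairs have a large mixed difference.* From now on, coordinates in $J$ are uniform on $\Omega$, and the others have the measure on $\Omega_0$. The law of $\pi w$ is the product measure on $\Omega_0$, so the norms of the $g_T$ are unchanged. For a heavy $j$, define the following functions by setting coordinate $j$:
$$D^{10}_j=f|_{10}-f|_{00},\qquad D^{01}_j=f|_{01}-f|_{00},\qquad D^{11}_j=f|_{11}-f|_{00},$$
$$\Delta_j=D_j^{11}-D_j^{10}-D_j^{01}.$$

Only the terms of (7) with $\emptyset\ne T\subseteq J\setminus\{j\}$ contribute to $D_j^{10}$ and $D_j^{01}$. There are at most $R$ such terms. Since every outcome has probability at least $1/4$, each contributes a function of norm at most $4\|L_jg_T\|$. By (9),
$$\|D_j^{10}\|,\ \|D_j^{01}\|\le4R\eta M=\frac M{25R}.$$

Next, take $T\subseteq J$ with $j\in T$ and $\|g_T\|\ge M/2$, and fix the coordinates outside $J$. On $\Omega^J$, the function $D^{11}_j$ has at most $R$ nonzero Fourier coefficients. Its maximum absolute value is therefore at most $\sqrt R$ times its $L^2$ norm on $\Omega^J$. By (8), each value of $g_T$ is a signed sum of at most $2^r$ values of $D_j^{11}$ with the same coordinates outside $J$. Squaring and averaging over those coordinates gives
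$$M/2\le\|g_T\|\le2^r\sqrt R\,\|D_j^{11}\|\le R\,\|D^{11}_j\|.$$

Hence $\|\Delta_j\|\ge(\frac12-\frac2{25})M/R$, which exceeds both $\|D^{10}_j\|$ and $\|D_j^{01}\|$. We have $f-f|_{00}=x_jD_j^{10}+y_jD_j^{01}+x_jy_j\Delta_j$, and $\mathbb E_j$ is an orthogonal projection. Therefore
$$\Delta_j\neq0\quad\text{and}\quad\|L_jf\|\le\big\|f-f|_{00}\big\|\le3\|\Delta_j\|.\tag{10}$$

*Step 4: a random restriction.* For heavy $j$, the norm $\|\Delta_j\|$ lies between $\sqrt\beta$ and $2^{b+2}$. So there are $\gamma>0$ and a set $H$ of $\Omega(\ell/b)$ heavy indices with $\gamma\le\|\Delta_j\|\le2\gamma$. Write $L_U=\prod_{j\in U}L_j$. By (10) and repeated use of (5),
$$\sum_{U\subseteq H,\ 2\le|U|\le r}\|L_Uf\|^2=O(\gamma^2|H|).$$

Draw a random point $w$. Call $j\in H$ *good* if $|\Delta_j(w)|\ge\gamma/2$. Call a set $U\subseteq H$ with $2\le|U|\le r$ *bad* if $|L_Uf|>\zeta\gamma$ at some point that agrees with $w$ outside $U$.

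The probability that $U$ is bad is at most $4^r\|L_Uf\|^2/(\zeta\gamma)^2$, so the expected number of bad sets is $O(|H|/\zeta^2)$. By (6), with probability at least $\beta/2$ there are at least $\beta|H|/2$ good indices. Markov's inequality now gives a point $w$ with $\Omega(|H|)$ good indices and $O(|H|/\zeta^2)$ bad sets.

Form a graph on the good indices by placing one edge inside each bad set that consists of good indices. By Turán's theorem, it has an independent set of size $\Omega(\zeta^2|H|)$. This is at least $n$ when $C_1$ is large. We obtain a set $I$ of $n$ good indices that contains no bad set.

*Step 5: the threshold.* Fix all coordinates outside $I$ as in $w$. For $v\in\Omega^I$, we have $f(v)=\sum_{U\subseteq I}E_U(v)$, where
$$E_U(v)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}f(v\text{ on }U',\ w\text{ elsewhere}).$$
Terms with $|U|>r$ vanish. Replacing $f$ by $L_Uf$ does not change $E_U$, so $|E_U|\le2^r\zeta\gamma$ for $|U|\ge2$. Together, these terms have absolute value at most $(2n)^r\zeta\gamma=\gamma/5$.

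The terms with $|U|\le1$ sum to an affine function plus $\sum_{j\in I}\Delta_j(w)x_jy_j$. Complement $y_j$ whenever $\Delta_j(w)<0$. Then
$$\Big|f-\lambda-\sum_{j\in I}|\Delta_j(w)|\,x_jy_j\Big|\le\gamma/5$$
for an affine function $\lambda$ with integer coefficients. Each linear coefficient of $\lambda$ is a difference of two values of $f$, and so is at most $2^{b+1}$ in absolute value.

On disjoint inputs, $f-\lambda\le\gamma/5$. On all other inputs, $f-\lambda\ge\gamma/2-\gamma/5>\gamma/5$. This proves (2) with $\theta=\lambda(0)+\lfloor\gamma/5\rfloor$. ∎

*Proof of Theorem 4.4(b).* For a large integer constant $C_0$, set $k_{r+1}=1$ and $k_e=(nBk_{e+1})^{C_0}$ for $e=r,\dots,2$. Choose $C$ so that $(nB)^C\ge k_2$. Let $e$ be the largest degree with $\rho_e(F)\ge k_e$.

All higher degrees have rank below $k_{e+1}$. By Lemma A.1, the sum $F_{e+1}+\dots+F_r$ has a sufficient statistic $\sigma$ of size $q=(k_{e+1}+2)^{O(1)}$. Write $F_{\le e}=F_0+\dots+F_e$.

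*Passing to Boolean variables.* Take a nonsingular cut matrix of degree $e$ and order $k_e$. Distribute the instances in its columns at random among sets $V_1,\dots,V_{e-1}$, and give each set $V_a$ a random nonzero label $\kappa_a$. Keep a column if, for every $a$, it has exactly one instance in $V_a$ and gives it label $\kappa_a$.

Each column is kept with probability at least $(rK)^{-r}$. Some choice therefore keeps $\Omega(k_e)$ columns, and these are linearly independent. For some label $\kappa$, the rows with that label still have rank $\Omega(k_e)$ on the kept columns. Let $X$ be the set of instances of these rows.

Restrict the labels to $\{0,\kappa\}$ on $X$, to $\{0,\kappa_a\}$ on $V_a$, and to $0$ elsewhere. This makes $F$ a polynomial in Boolean variables.

*A quadratic combination of large rank.* The coefficients of the monomials with exactly one variable in each of $X,V_1,\dots,V_{e-1}$ define a multilinear map
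$$\varphi:\mathbb R^{V_1}\times\dots\times\mathbb R^{V_{e-1}}\to\mathbb R^X.$$
Its values span dimension $\Omega(k_e)$. By Lemma A.2, after renumbering the sets, there are $0/1$ vectors $z_1,\dots,z_{e-2}$ such that $A=\varphi(z_1,\dots,z_{e-2},\cdot)$ has rank $\Omega(k_e^{1/r})$. Put $Y=V_{e-1}$ and $\kappa'=\kappa_{e-1}$.

For $\omega\in\{0,1\}^{e-2}$, fix the variables in $V_a$ to $\omega_az_a$ for all $a\le e-2$. Let $f_\omega$ and $\sigma_\omega$ be the resulting restrictions of $F_{\le e}$ and $\sigma$ to $\{0,1\}^X\times\{0,1\}^Y$. Define
$$Q=\sum_\omega(-1)^{e-2-|\omega|}f_\omega.$$
This alternating sum retains only the monomials that meet each of $V_1,\dots,V_{e-2}$. Hence $Q$ has degree at most two, and its $X\times Y$ coefficient matrix is $A$.

*Applying the lemmas.* Let $n_0=(nB)^{O(1)}$ be the number of pairs that Lemma A.5 requires for $b=B$. Apply Lemma A.4 to $Q$, all $f_\omega$, and all coordinates of all $\sigma_\omega$, asking for $2^{e-2}n_0$ pairs. Here $t=O(q)$ and $b=O(qB)$. The required rank is $(nBk_{e+1})^{O(1)}$, with an exponent independent of $C_0$. The lemma therefore applies when $C_0$ is large.

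After the substitution, every $\sigma_\omega$ is constant, because it has degree at most one and no nonconstant free monomial. For each $\omega$, the corresponding restriction of $F$ thus equals $f_\omega$ plus a constant.

Every $x_jy_j$ has a nonzero coefficient in $Q$, and hence in some $f_\omega$. One $\omega$ serves at least $n_0$ indices $j$. Fix this $\omega$ and set all other pairs to $00$. The resulting restriction of $F$ satisfies the hypotheses of Lemma A.5 with $b=B$, which gives (2).

Let $X_j\subseteq X$ and $Y_j\subseteq Y$ be the instances whose labels depend on $x_j$ and on $y_j$. These sets are nonempty, since $Q$ depends on both variables. All conditions of Definition 4.3 hold. ∎

### A.3 Proof of Proposition 4.5 about the recursion

*Proof.* We show by induction on $d$ that $T(I,d)$ lists every statistic attainable on $I$ by a tree of depth at most $d$, together with its least cost. This is immediate for $d=0$. For $d>0$, a tree is either a leaf or has two subtrees. Replacing a subtree by a cheapest one with the same statistic preserves the total statistic and does not increase the cost, which proves the induction step.

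Store one witness labeling with each value. Since $\sigma$ determines $F$, evaluating the objective on the witnesses in $T([N],d)$ gives the optimum.

A statistic of size $q$ takes at most $(2N2^{qB}+1)^q=2^{O(q^2B)}$ values. The recursion makes $O((2m)^d)$ calls and merges, each taking time $2^{O(q^2B)}$. Theorem 4.4(a) gives $q=(\rho(F)+2)^{O(1)}$. ∎

### A.4 Proof of Theorem 4.6 about the dichotomy

Part (a) follows from Proposition 4.5. For part (b), we first show that a tree of depth $d$ can be forced to make $2^{d-1}$ independent choices from prescribed lists.

**Lemma A.6.** *Let $d\ge2$, and partition the instances into $2^{d-1}$ groups. Suppose that each group $G$ has a nonzero label $k_G$, three distinct anchors $p_G^0,p_G^*,p_G^1\in G$, and a nonempty list $\Lambda_G$ of labelings $G\to\{0,k_G\}$. Suppose that every listed labeling gives these anchors the labels $0,0,k_G$, respectively.*

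*Then there are $d-1+\sum_G|\Lambda_G|$ features for which the trees of depth at most $d$ that label all anchors in this way induce exactly the labelings in $\prod_G\Lambda_G$.*

*Proof.* Give the groups distinct addresses in $\{0,1\}^{d-1}$, and use the address bits as features. For each $\lambda\in\Lambda_G$, add a feature that is $1$ exactly on $\lambda^{-1}(k_G)$ and on the anchors $p^*_{G'}$ with $G'\ne G$. Reading the address and then one list feature realizes any member of $\prod_G\Lambda_G$.

Conversely, consider a tree that labels all anchors correctly. Call $G\setminus\{p_G^*\}$ the *core* of $G$. Only the features from $\Lambda_G$ are nonconstant on this core. Say that $G$ is *intact* at a node if its whole core reaches the node. No group is intact at a leaf, since $p_G^0$ and $p_G^1$ need different labels.

The *budget* of a node is $d$ minus its depth. We claim that at most $2^{j-1}$ groups are intact at a node with budget $j\ge1$. For $j=1$, a single test can split only one core. For $j\ge2$, an address test allows at most $2\cdot2^{j-2}$ intact groups by induction. A test from $\Lambda_G$ sends all other cores to its $0$-child, so it allows at most $1+2^{j-2}$.

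The bound is attained at the root, and $1+2^{j-2}<2^{j-1}$ for $j\ge3$. Thus all nodes with budget at least three test address bits. Each node with budget two is reached by exactly two complete groups $G$ and $G'$. There are two cases at such a node.

- It tests an address bit. Then each child receives one of the groups and tests a feature from that group's list.
- It tests a list feature. This feature must belong to one of the two groups, say $G$. The $0$-child must then test a feature from $\Lambda_{G'}$. The $1$-child must separate $p_G^1$ from $p_{G'}^*$. Every feature from $\Lambda_G$ is $1$ on both, so this child tests a feature that is constant on the core of $G$.

In both cases, each core is split exactly once, by a feature from its own list. Each of the two parts reaches a single leaf and contains an anchor. The labeling of the group is therefore the listed one. ∎

*Proof of Theorem 4.6(b).* Put $\varepsilon=\delta/25$. Choose $d_0\geq3$ so that $s=2^{d-3}$ exceeds both $K$ and $3/\delta$ for all $d\ge d_0$. Suppose that circuits of the stated size exist for some $d\ge d_0$ and some $c$, which we may take to be a positive integer.

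Since $\mathcal C$ is not tame, for every $j$ it contains an $F$ with $\rho(F)>B^j$. Along this sequence $B\to\infty$, because $\rho(F)\le K2^B$. Put $u=B^{c+1}$ and $\nu=su$. For large $j$, Theorem 4.4(b) gives $F$ a gadget of length $3\nu+12s$.

We use this gadget to decide 3-CNF formulas with $\nu$ clauses. We may assume that each clause has three literal occurrences and that the variables are numbered $1,\dots,3\nu$. The first $3\nu$ gadget indices represent the occurrences. The other $12s$ are spare.

*Groups and anchors.* We form $4s=2^{d-1}$ groups: $s$ clause groups with label $\kappa$, $s$ variable groups with label $\kappa'$, and $2s$ filler groups. Each nonzero label used by the gadget is assigned to one filler group. The remaining filler groups receive label $\kappa$.

A spare index $i$ can supply an anchor with label $0$ or $\kappa$: set $y_i=0$, pick an instance in $X_i$, and fix $x_i$ accordingly. Symmetrically, it can supply an anchor with label $\kappa'$. For an anchor with any other label, use a constant instance of the gadget that has this label. Set unused spare pairs to $00$.

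No spare pair is set to $11$, so (2) continues to hold for the first $3\nu$ indices after adjusting $\theta$. Put each remaining instance with a constant label in a filler group that permits its label. Each filler group has a list of length one.

*Lists.* Divide the clauses into $s$ batches of size $u$. A clause group contains its anchors and the sets $X_i$ for the occurrences in its batch. Its list has one entry for each way of selecting one occurrence per clause, with $x_i=1$ exactly for the selected occurrences.

Divide the variables into $s$ batches of size $3u$. A variable group contains its anchors and the sets $Y_i$ for the occurrences of its variables. Its list has one entry for each assignment to these variables, with $y_i=1$ exactly when occurrence $i$ is false.

The formula is satisfiable if and only if some choice from the lists has $x_iy_i=0$ for all $i$. The number of features in Lemma A.6 is
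$$m=d-1+s3^u+s8^u+2s\le2^{d+3u}.$$

*Costs.* For each occurrence $i$, charge $\alpha_i$ to one instance of $X_i$ when it has the label that corresponds to $x_i=1$. Charge $\alpha_i'$ in $Y_i$ in the same way. For every labeling, the sum of $F$ and these costs has absolute value at most $2^B+N2^{B+1}\le2^{2B+2}$. Applying (2) to an intersecting input shows that $\theta<2^{2B+2}$.

Charge $2^{2B+3}\le2^{4B}$ for each wrongly labeled anchor, and let all other costs be zero. A tree that mislabels an anchor then has value greater than $\theta$. By Lemma A.6 and (2), the optimum is at most $\theta$ if and only if the formula is satisfiable.

*Circuit size.* The gadget, anchors, costs, and threshold do not depend on the formula and can be built into the circuit. Each of the $Nm$ feature values is computed from the formula by a circuit of size polynomial in $\nu$. Since $d$ is fixed, $2^d=8s$, and $B^c=o(\nu)$, the total size is at most
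$$O\big(m^{\varepsilon2^d}2^{B^c}\big)+Nm\,\nu^{O(1)}\le2^{(24\varepsilon+o(1))\nu}+2^{(3/s+o(1))\nu}.$$
This is less than $2^{\delta\nu}$ for arbitrarily large $\nu$, contradicting non-uniform ETH. ∎

### A.5 Proof of Corollary 4.7 about loss functions

*Proof.* Constants here may depend on the loss. Since the loss is bounded, $B(F_z)=O(\log(N+1))$. If the ranks are bounded, Proposition 4.5 gives the claimed running time.

Otherwise, for every $k$, some $F_z$ has a nonsingular cut matrix of order $k$. This matrix involves at most $rk$ instances. Introduce a Boolean variable for each other instance, indicating whether it is kept in the dataset. Each entry of the cut matrix is a polynomial of degree at most $r$ in these variables. The determinant has degree at most $rk$ and is nonzero when all instances are kept.

Take an inclusion-minimal monomial with a nonzero coefficient in the multilinear form of the determinant. Setting exactly its variables to $1$ leaves the determinant nonzero. This gives a dataset with at most $2rk$ instances and interaction rank at least $k$. Its bit length is $O(\log(k+1))$, so the class is not tame. ∎
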